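# A poly(log log n) bound on the integrality gap of the rectangle-segmentation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study decompositions of a nonnegative integer matrix into as few all-ones rectangles as possible. The linear relaxation of this problem is known to be exact for binary matrices, but not in general. We prove that for every nonnegative integer matrix with $n$ columns the ratio of the two optima is $O((\log\log n)^{14})$, whatever the number of rows and the size of the entries. The proof gives a deterministic polynomial-time approximation algorithm with the same ratio.

MSC: 90C27, 90C10, 68W25

## 1 Introduction

If a radiation field can only be given rectangular shapes, delivering an intensity matrix in the least number of unit exposures means writing it as a shortest sum of all-ones rectangles. Engel [5] showed that the linear relaxation of this problem is exact for two rows and is not exact in general. In his experiments, however, very few cutting planes were needed to reach an integral optimum. Kalinowski [7] proved exactness for binary matrices, using the classical theory of rectilinear polygons [9]. This leaves the question of how good the relaxation is for arbitrary intensities. We know of no earlier nontrivial bound.

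Our main result is that for every nonnegative integer $m\times n$ matrix the integral optimum exceeds the fractional one by a factor of at most $O((\log\log \min\{m,n\})^{14})$, and that such a decomposition can be found in polynomial time. We have not optimized the exponent, and we do not decide whether the factor can be made constant.

For a variant with signed coefficients, in which nonzero coefficients are counted, Karloff et al. [8] obtain a constant-factor approximation from the corners of the matrix. In our problem the number of corners can be too small by a factor of order $\log n$ (see Section 2). We therefore round a fractional solution directly, reading the rows as time steps and paying for changes, as in multistage optimization [6].

The rounding uses a binary tree on the columns and a second hierarchy, of height about $\log\log n$, on the *levels* of that tree. Hierarchies of this kind are familiar from path queries [2] and Tango trees [3]. We also use rounding with a common random threshold (see [1]) and the idea behind heavy paths [10].

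## 2 Notation and problem formulation

Let $A=(a_{tp})$ be a nonnegative integer $m\times n$ matrix. A *rectangle matrix* is the indicator matrix of the product of an interval of rows and an interval of columns. We compare the following two problems.

**RSP.** Write $A$ as a sum of as few rectangle matrices as possible, with repetitions allowed.

**RSP-Relax.** Write $A$ as a nonnegative real combination of rectangle matrices with the least sum of coefficients.

Their optimal values are denoted by $c(A)$ and $c^*(A)$. Clearly $c^*(A)\leqslant c(A)$.

**Theorem 1** ([7])**.** *If $A$ is binary, then $c(A)=c^*(A)$.*

For a binary matrix both values have the order of the number of corners of the corresponding polygon. The following example, which is not needed later, shows that this fails in general. Let $n=2^d$, let $\pi$ be the bit-reversal permutation of $\{0,\dots,n-1\}$, and put
$$a_{tp}=|\{i<t:\pi(i)<p\}|-|\{i<t:n-1-\pi(i)<p\}|\qquad(1\leqslant t,p\leqslant n).$$
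The two permutations are the ends of the Bruhat interval studied in [4], so $A$ is nonnegative. Its mixed second differences have total absolute value at most $2n$, and its entries add up to $dn^2/4$. We have $a_{tp}=0$ whenever $2^r\mid t$ and $2^{d-r}\mid p$ for some $r$. Hence every usable rectangle has area less than $2n$, and $c^*(A)\geqslant dn/8$.

We regard row $t$ as a function $a_t$ on the columns and put $a_0=a_{m+1}=0$. Weights $x(I)$ on intervals $I$ *represent* the function $\sum_I x(I)1_I$. For any quantity depending on $t$, the symbol $\Delta$ denotes its change from $t-1$ to $t$. The *variation* of a sequence $x_0,\dots,x_{m+1}$ of weight vectors is
$$\operatorname{Var}(x)=\sum_{t=1}^{m+1}\sum_I|\Delta x(I)|.$$

**Lemma 1.** *The rows can be represented by nonnegative weights on nonempty column intervals with variation at most $2c^*(A)$. If they are represented by nonnegative integral weights $x$, then $c(A)\leqslant\operatorname{Var}(x)/2$.*

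*Proof.* Let every rectangle of an optimal fractional solution give its coefficient to its column interval in each of its rows. Conversely, for every interval $I$ and integer $k\geqslant1$, take one rectangle for each maximal run of rows with $x_t(I)\geqslant k$. $\square$

We write $\|\alpha\|$ for the distance from $\alpha$ to the nearest integer. All implied constants are absolute. If $\xi$ is uniform in $[0,1)$, then
$$\mathbb E\,\big|\lfloor\alpha+\xi\rfloor-\lfloor\beta+\xi\rfloor\big|=|\alpha-\beta|.\tag{1}$$

By adding zero columns we may assume that $n=2^h-1$ with $h=2^\ell$ and $\ell\geqslant1$. A *node* of level $i\in\{0,\dots,h\}$ is an open real interval $(k2^{h-i},(k+1)2^{h-i})$ with integral $0\leqslant k<2^i$. The nodes form a binary tree. Its leaves are the unit intervals, which contain no column. Indicators of real intervals are always regarded as functions on the columns.

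For nodes $w\subseteq u$, the *walls* $L(u,w)$ and $R(u,w)$ are the parts of $u\setminus w$ to the left and to the right of $w$. Thus
$$1_{L(u,w)}+1_{R(u,w)}=1_u-1_w.\tag{2}$$
For a *side* $T\in\{L,R\}$ and $w\subseteq v\subseteq u$, the wall $T(u,w)$ is the disjoint union of $T(u,v)$ and $T(v,w)$.

A *link* of rank $r\in\{0,\dots,\ell\}$ is a pair $(u,w)$ with $w\subseteq u$, where the *top* $u$ has a level $i$ divisible by $2^r$ and the *bottom* $w$ has level $i+2^r$. If $r\geqslant1$, the *middle node* $v$ halfway between them determines the *upper half* $(u,v)$ and the *lower half* $(v,w)$. A link is a *parent* of its halves, and its *parts* are the links obtained by halving it zero or more times. An upper half has several parents, but a lower half has only one.

A *block* is the set of all links with a given top $u$ and a given rank. Its *separators* are the columns in $u$ that lie in none of its bottom nodes. The *children* of a block of positive rank are the blocks containing the halves of its links. There is one upper child, and one lower child for each middle node. In this way the blocks form a rooted tree of height $\ell$.

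The *items* of a block are the walls of its links. A block of rank $0$ has two more items: its top $u$ and the midpoint of $u$. Items are distinguished even if they contain the same columns. A *weighting* assigns a real weight to every item, and $x^T(\sigma)$ denotes the weight of the wall $T(\sigma)$. We put
$$Z^T(\sigma)=\sum_{\tau:\ \sigma\text{ is a part of }\tau}x^T(\tau)=x^T(\sigma)+\sum_{\tau\text{ parent of }\sigma}Z^T(\tau).\tag{3}$$
For a node $w$ other than the root, let $e(w)$ be the value of $Z^L-Z^R$ at the link of rank $0$ with bottom $w$.

**Lemma 2.** *The rows can be represented by nonnegative weightings, supported on walls and midpoints, that have variation $O(\ell)\,c^*(A)$ and satisfy*
$$\sum_t\sum_w\|\Delta e(w)\|\leqslant4c^*(A).\tag{4}$$

*Proof.* Start with the weights from Lemma 1. For $I=[p,q]$ consider the leaves $\lambda=(p-1,p)$ and $\lambda'=(q,q+1)$. Let $z$ be the smallest node containing both, with children $z_0\supseteq\lambda$ and $z_1\supseteq\lambda'$. Then $I$ is the disjoint union of $R(z_0,\lambda)$, the midpoint of $z$, and $L(z_1,\lambda')$. If $z_0$ has level $i$, the binary expansion of $h-i$ divides each of these two walls into at most $\ell$ walls of links. Give the weight of $I$ to all these items.

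For $w=(\alpha,\beta)$, the interval $I$ contributes
$$x(I)\big([\lambda'\subseteq w]-[\lambda\subseteq w]\big)$$
to the integer $a_t(\alpha)-a_t(\beta)$, where $a_t(0)=a_t(2^h)=0$. It contributes the same amount to $e(w)$ unless $w\in\{z_0,z_1\}$. Hence, modulo integers, the weight of $I$ enters only two of the numbers $e(w)$, with coefficients $\pm1$. This proves (4). $\square$

## 3 The sparse case

Put $\delta=1/(2h)$.

**Definition 1.** Let $s\geqslant1$. A weighting is *$s$-sparse* if

1. it represents an integer-valued function;
2. walls and midpoints have nonnegative weights, and nodes have weights at least $-\delta$;
3. every block of positive rank has at most $s$ *fractional* walls, that is, walls of nonintegral weight.

The represented function $a$ is at least $-h\delta=-1/2$, so it is nonnegative.

Fix an $s$-sparse weighting $x$ and a number $\theta\in[0,1/2)$. Put $\theta_i=\theta+i\delta$, so that $0\leqslant\theta_i<1$ for all levels $i$. Let $B$ be a block with top $u$ at level $i$ and bottom nodes at level $k$. Let $f_B$ be the function represented by the items of $B$, and let $F_B$ be the sum of these functions over $B$ and all its descendants.

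For a column $p\in u$ we define a separator $p^*$. If $p$ is a separator, then $p^*=p$. If $p$ lies in a bottom node $w$, then $p^*$ is the midpoint of the parent of $w$, which is an endpoint of $w$. The rounded version of $F_B$ is
$$G_B(p)=\lfloor\theta_k+F_B(p)-F_B(p^*)\rfloor-\lfloor\theta_i-F_B(p^*)\rfloor\qquad(p\in u),\tag{5}$$
extended by zero outside $u$.

This function is constant on every bottom node. It is nonnegative because $F_B\geqslant-(k-i)\delta$. For the root block every column is a separator, so $G_B=a$. Note that $G_B$ depends only on $\theta$ and on the weights in $B$ and its descendants.

A *decomposition for $B$* is a multiset of nonempty column intervals whose indicators add up to $G_B$, and each of which contains all or none of the columns of any bottom node of $B$. An *operation* on a multiset either adds an interval or cuts an interval out of a member containing it. It changes the vector of multiplicities by at most $3$ in the $1$-norm.

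**Lemma 3.** *Let $B$ have positive rank, and put $W=2s\ell$.*

*(a) There is a partition of $u$ into $O(W)$ intervals, independent of $\theta$, on each of which the following function is constant:*
$$E_B=G_B-\sum_{B'\text{ child of }B}G_{B'}-\sum_{I\text{ wall of }B}\lfloor x(I)+\theta\rfloor1_I.$$

*(b) Take any decompositions for the children of $B$, together with $\lfloor x(I)+\theta\rfloor$ copies of every nonempty wall $I$ of $B$. Then $O(W)$ operations turn this multiset into a decomposition for $B$.*

*Proof.* Write $f_B=f_0+g$ with $f_0=\sum_I\lfloor x(I)\rfloor1_I$, and put $\psi=f_B-F_B$. Call a leaf $(p,p+1)\subseteq u$ *marked* if some fractional wall of $B$ or of an ancestor of $B$ contains exactly one of $p$ and $p+1$. At most $W$ leaves are marked. A node is marked if it contains a marked leaf.

We first claim that separators $q,q'$ with no marked leaf between them satisfy
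$$g(q)=g(q'),\qquad\psi(q)\equiv\psi(q')\pmod1.\tag{6}$$
The first assertion is clear. For the second, note that $a+\psi$ is the sum of $f_{B'}$ over all blocks $B'$ that are not proper descendants of $B$. If $B'$ is $B$ or an ancestor of $B$, then $f_{B'}(q)\equiv f_{B'}(q')$.

For every other such $B'$ there are three possibilities: its top is disjoint from $u$, its top lies in a bottom node of $B$, or one of its bottom nodes contains $u$. In each case $f_{B'}$ is constant on the separators of $B$. Since $a$ is integer-valued, (6) follows.

Let $j$ be the level of the middle nodes and let $B'$ be the upper child. For a middle node $v$, let $F_{B'}(v)$ be the value of $F_{B'}$ on $v$, let $q_v$ be the midpoint of the parent of $v$, and put
$$\Phi_v(\alpha)=\lfloor\theta_j+F_{B'}(v)+\alpha\rfloor-\lfloor\theta_i+\alpha\rfloor.$$
This function has period $1$, is nonnegative, and takes at most two values, which are consecutive. Let $B''$ be the lower child with top $v$. For $p\in v$, put $\beta=\theta_k+F_{B''}(p)-F_{B''}(p^*)$. Then (5) gives
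$$\begin{aligned}
G_B(p)&=f_0(p)+\lfloor\beta+g(p)-g(p^*)\rfloor-\lfloor\theta_i+\psi(p^*)-g(p^*)\rfloor,\\
G_{B'}(p)&=\Phi_v(\psi(q_v)),\\
G_{B''}(p)&=\lfloor\beta\rfloor-\lfloor\theta_j+F_{B'}(v)+\psi(p^*)\rfloor.
\end{aligned}$$
Let $b$ be $G_B-f_0$ minus the functions $G$ of all children. Then $b=b_0+b_1+b_2$, where
$$\begin{aligned}
b_0(p)&=\lfloor\theta_i+\psi(p^*)\rfloor-\lfloor\theta_i+\psi(p^*)-g(p^*)\rfloor,\\
b_1(p)&=\Phi_v(\psi(p^*))-\Phi_v(\psi(q_v)),\\
b_2(p)&=\lfloor\beta+g(p)-g(p^*)\rfloor-\lfloor\beta\rfloor.
\end{aligned}$$
If $p$ lies in no middle node, (5) gives $b(p)=b_0(p)$, and we put $b_1(p)=b_2(p)=0$. We have $b_0\geqslant0$ and $|b_0+b_2-g|<2$. By (6), $b_1$ vanishes outside the marked middle nodes. Moreover, $b_2$ vanishes outside the marked bottom nodes.

Take the coarsest partition of the real interval $u$ into intervals such that every marked bottom node and every marked middle node is a union of members. It has at most $4W+1$ members. By (6), the functions $b_0,b_1,b_2$ and the indicators of the fractional walls of $B$ are constant on each member. Since $E_B$ is obtained from $b$ by subtracting some of these indicators, (a) follows.

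For (b), first delete one copy of every wall that was rounded up. This takes at most $s$ operations. Let $V$ be the union of the middle nodes on which $b_1$ takes the value $-1$. There are at most $W$ such nodes, and on each of them $G_{B'}=\Phi_v(\psi(q_v))\geqslant1$. So we can cut each of them out of a member of the decomposition for $B'$. The multiset now represents $G_B-b'$, where $b'=b+1_V$.

Since $b_1+1_V\in\{0,1\}$, we have $|b'-g|<3$, and $b'\geqslant0$ outside the marked bottom nodes. The total variation of $g$ along the row is at most $2s$, and $b'$ is constant on each member of our partition. Hence $b'$ has total variation $O(W)$.

Taking components of level sets, we write the positive and negative parts of $b'$ as sums of $O(W)$ intervals. For the negative part these intervals are single bottom nodes, because $b'\geqslant0$ on the separators. Add the intervals of the positive part, and then cut out those of the negative part one at a time. Each cut is possible, because $G_B\geqslant0$ and every member that meets a bottom node contains it. $\square$

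**Lemma 4.** *If the rows $a_0,\dots,a_{m+1}$ of a matrix $A$ are represented by $s$-sparse weightings $x_t$, then*
$$c(A)=O(s^2\ell^4)\operatorname{Var}(x).$$

*Proof.* Choose $\theta$ uniformly from $[0,1/2)$, the same for all rows. For a block of rank $0$ we use the decomposition consisting of copies of its midpoint and of its nonempty bottom nodes. At $t=0$, build decompositions for the other blocks by Lemma 3(b).

Consider the step from $t-1$ to $t$. A block of rank $0$ *changes* if $G_B$ changes. A block of positive rank *changes* if $E_B$ changes, or if $\lfloor x(I)+\theta\rfloor$ changes for one of its walls. Call a block *touched* if it or one of its descendants changes.

For an untouched block $G_B$ stays the same, and we keep its decomposition. We rebuild the touched blocks in order of increasing rank. At all times, therefore, each decomposition of positive rank is within $O(W)$ operations of the multiset described in Lemma 3(b).

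By induction on the rank, the change of the root decomposition in the $1$-norm is at most the sum of

- the changes of the decompositions of rank $0$;
- the changes of the numbers $\lfloor x(I)+\theta\rfloor$;
- $O(W)$ times the number of touched blocks.

Put $D=\sum_I|\Delta x(I)|$. By (1), the first two contributions have expectation $O(D)$.

Let $D_B$ be the part of $D$ that comes from $B$ and its descendants, so that $\sum_BD_B\leqslant(\ell+1)D$. For a fixed column $p$, (1) and (5) give $\mathbb E|\Delta E_B(p)|=O(D_B)$. By Lemma 3(a), applied at both times, any change of $E_B$ is visible in one of $O(W)$ columns that do not depend on $\theta$. Hence $B$ changes with probability $O(WD_B)$.

A changing block makes at most $\ell+1$ blocks touched. So the third contribution has expectation $O(W^2\ell^2D)=O(s^2\ell^4D)$. The root decomposition represents $a_t$, and the claim follows by summing over $t$ and applying Lemma 1. $\square$

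## 4 The general case

We reduce the general case to the sparse one in two steps. After the first, almost all links of a block carry either a very large or a very small weight on each side. The second step makes the walls of these links integral. We use the parameters
$$Q=32h^2,\qquad\eta=\frac1{40h\ell^5},\qquad\eta_1=2\ell^2\eta,\qquad\eta_2=5\ell^2\eta_1.$$
They satisfy $\log(Q/\eta)=O(\ell)$ and $2\ell\eta_2=\delta$.

### 4.1 Splitting the walls

**Lemma 5.** *The rows can be represented by nonnegative weightings, supported on walls and midpoints, that satisfy (4), have variation $O(\ell^5)\,c^*(A)$, and have the following property. In every row, each block of positive rank has a set of at most $2\ell^2$ exceptional links such that, for both sides $T$, its links $\sigma$ satisfy*
$$\sum_{\substack{\sigma\text{ not exceptional}\\ Z^T(\sigma)\leqslant Q/2}}Z^T(\sigma)\leqslant\eta_1.\tag{7}$$

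*Proof.* Start with the weightings from Lemma 2, and choose $\gamma$ uniformly from $[1/2,3/4]$, the same for all rows. A *class* consists of the walls on one side $T$ of one block. Each class is processed separately, using its initial weights.

For a node $v$ between the top $u$ and the bottom level of the class, let $M(v)$ be the total weight of its walls $T(u,w)$ with $w\subseteq v$. Put
$$\mu(v)=\min\{\max\{M(v),\eta\},Q\}.$$
For a part $\tau=(v,v')$ of a link of the class, put $\kappa(\tau)=\mu(v')/\mu(v)\leqslant1$.

We split every wall of the class recursively: a piece $T(\tau)$ is replaced by the walls of the two halves of $\tau$ whenever $\tau$ has positive rank and $\kappa(\tau)\leqslant\gamma$. Each final piece receives the weight of the original wall. This changes neither the represented function nor the numbers $e(w)$.

Call $\tau$ *steep* if $\kappa(\tau)\leqslant3/4$. For the parts of a given rank of one link, the product of the ratios $\kappa$ is at least $\eta/Q$. Hence only $O(\ell)$ of them are steep, and every wall falls into at most $\Lambda=O(\ell^2)$ pieces.

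**The variation.** We can pass from one row to the next by changing one weight at a time. So let the weight of a single wall $T(\sigma)$ increase at unit speed. As long as no ratio crosses $\gamma$, the resulting weighting moves with speed at most $\Lambda$ in the $1$-norm.

When $\kappa(v,v')$ crosses $\gamma$, only walls whose links have $(v,v')$ as a part are split differently. This causes a jump of at most $2\Lambda M(v')$. The ratios are continuous and piecewise linear fractional functions of the weight, and $\gamma$ has density $4$. Writing a dot for the derivative, the expected sum of the jumps is thus at most the integral of
$$8\Lambda\sum_{(v,v')\text{ steep}}M(v')\,|\dot\kappa(v,v')|.\tag{8}$$

Fix a rank. A ratio $\kappa(v,v')$ is constant unless $v$ is the top of a part $(v,v_0)$ of $\sigma$ of this rank, and we always have $|\dot\kappa(v,v')|\leqslant1/\mu(v)$. If $(v,v_0)$ is steep, then $\mu(v_0)<Q$, so $M(v_0)\leqslant\mu(v_0)\leqslant\mu(v)$. Its term in the sum is therefore at most $1$, and there are $O(\ell)$ such terms.

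The terms with $v'\ne v_0$ vanish unless $\eta\leqslant M(v)\leqslant Q$. In that case they add up to at most $1-M(v_0)/M(v)$. The nodes $v$ in this range are consecutive along $\sigma$. Using $1-\alpha\leqslant\ln(1/\alpha)$ for all but the last of them, we see that they contribute at most $1+\ln(Q/\eta)=O(\ell)$.

Summing over the ranks, (8) is $O(\ell^4)$. So for some $\gamma$ the variation is $O(\ell^5)\,c^*(A)$.

**The exceptional links.** Fix a block $B_0$ of positive rank and a side $T$. For $\sigma\in B_0$, the new value $Z^T(\sigma)$ is the total weight of the pieces $T(\tau)$ such that $\sigma$ is a part of $\tau$. Such a piece belongs to a block $B_1$ and comes from a class in a block $B_2$, each of which is $B_0$ or an ancestor of $B_0$. There are at most $\ell^2$ pairs $(B_1,B_2)$.

Fix one pair and write $\tau=(v,v')$, where $v$ is the top of $B_1$. Since $\tau$ was not split, $\mu(v')>\mu(v)/2$.

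**Case (a): $M(v')>Q/2$.** Every wall of the class whose link has $\tau$ as a part leaves a piece whose link has $\tau$ as a part. Hence $Z^T(\sigma)>Q/2$, and $\sigma$ does not occur in (7).

**Case (b): $M(v)<2\eta$.** The pieces belonging to this pair have total weight less than $2\eta$.

**Case (c): $M(v')\leqslant Q/2$ and $M(v)\geqslant2\eta$.** Then $\mu(v')>\eta$, so $\mu(v')=M(v')$. It follows that $\mu(v)<Q$, so $\mu(v)=M(v)$. Thus $M(v')>M(v)/2$, which determines $v'$. The link $\tau$ has at most one part in $B_0$, and we declare this part exceptional.

Taking all pairs and both sides gives at most $2\ell^2$ exceptional links, and the sum in (7) is at most $2\ell^2\eta$. $\square$

### 4.2 Making most walls integral

**Lemma 6.** *There are nonnegative integer matrices $A'$ and $A''$ with $A=A'+A''$ such that $c(A'')=O(\ell^6)\,c^*(A)$ and the rows of $A'$ are represented by $10\ell^2$-sparse weightings of variation $O(\ell^6)\,c^*(A)$.*

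*Proof.* Let $x$ be the weightings from Lemma 5. We first make the difference of the two wall weights integral for most links, and then remove their common fractional part by means of (2).

Choose $\xi$ uniformly from $[0,1)$, the same for all rows, and put
$$\langle\alpha\rangle=\alpha-\lfloor\alpha+\xi\rfloor+1\in(0,2).$$
This function has period $1$ and satisfies $\langle\alpha\rangle\equiv\alpha\pmod1$. By (1),
$$\mathbb E\,|\langle\alpha\rangle-\langle\beta\rangle|\leqslant2\|\alpha-\beta\|.\tag{9}$$
Let $\varphi$ be the odd function of period $1$ that equals $\alpha$ on $[0,\eta_1]$, equals $2\eta_1-\alpha$ on $[\eta_1,2\eta_1]$, and vanishes on $[2\eta_1,1/2]$. Then $|\varphi(\alpha)-\varphi(\beta)|\leqslant\|\alpha-\beta\|$.

**Step 1: integral differences.** A link $\sigma$ of rank $r\geqslant1$ is *$T$-heavy* if $Z^T(\sigma)>(1+\xi)Q/4$. It is *light* if it is heavy on neither side. Put
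$$d(\sigma)=(1-r/h^2)\big(Z^L(\sigma)-Z^R(\sigma)\big),$$
and define nonnegative corrections by
$$(\rho^L,\rho^R)=\begin{cases}(\langle d\rangle,\,0)&\text{if $\sigma$ is $L$-heavy},\\ (0,\,\langle-d\rangle)&\text{if $\sigma$ is $R$-heavy but not $L$-heavy},\\ (\max\{\varphi(d),0\},\,\max\{-\varphi(d),0\})&\text{if $\sigma$ is light}.\end{cases}$$
For rank $0$ put $\rho^L=\rho^R=0$. For links of every rank $r$ define
$$K^T(\sigma)=(1-r/h^2)Z^T(\sigma)-\rho^T(\sigma),\qquad y^T(\sigma)=K^T(\sigma)-\sum_{\tau\text{ parent of }\sigma}K^T(\tau).$$

The numbers $y^T$ are the new wall weights, and their cumulative sums in the sense of (3) are the numbers $K^T$. The function represented by the walls is determined by the cumulative sums at rank $0$. There $K^T=Z^T$, so this function is unchanged. By (3),
$$y^T(\sigma)=\frac{Z^T(\sigma)}{h^2}+\Big(1-\frac{r+1}{h^2}\Big)x^T(\sigma)-\rho^T(\sigma)+\sum_{\tau\text{ parent of }\sigma}\rho^T(\tau).\tag{10}$$
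In particular, walls of rank $0$ have nonnegative weights.

Now fix a block of positive rank. Since $|\varphi(d)|\leqslant\min\{|d|,\eta_1\}$, (7) gives
$$\sum_{\sigma\text{ light}}|\varphi(d(\sigma))|\leqslant2\ell^2\eta_1+2\eta_1\leqslant4\ell^2\eta_1.\tag{11}$$
Put $o(\sigma)=\min\{y^L(\sigma),y^R(\sigma)\}$. We need three properties.

(i) *The difference $y^L-y^R$ is integral for all but at most $4\ell^2$ links of the block.* A light link that is not exceptional has $|d|\leqslant\eta_1$. So $K^L-K^R$ is integral for every link that is not exceptional. Thus $y^L-y^R$ can be nonintegral only at an exceptional link or at a half of an exceptional link of the parent block. Each link of the parent block has at most one half in our block.

(ii) *The negative values of $o$ in the block add up to at least $-\eta_2$.* If $\sigma$ is $T$-heavy, (10) gives $y^T(\sigma)\geqslant8-2=6$. Hence $o\geqslant0$ for links that are not light, while $o\geqslant-|\varphi(d)|$ for light links. Now use (11).

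(iii) *A link $\sigma$ that is not exceptional has $o\geqslant6$ or $o\leqslant\eta_2$.* The first inequality holds if $\sigma$ is heavy on both sides. Suppose that it is not $T$-heavy. Then $Z^T(\sigma)\leqslant\eta_1$ by (7), and this bounds the sum of the first two terms of (10). No parent of $\sigma$ is $T$-heavy, so only light parents have $\rho^T\ne0$. Applying (11) to the parent block gives $y^T(\sigma)\leqslant\eta_1+4\ell^2\eta_1\leqslant\eta_2$.

Next we bound the variation of $y$. A link has fewer than $2h$ parts, so
$$\sum_{t,\sigma,T}|\Delta Z^T(\sigma)|\leqslant2h\operatorname{Var}(x).\tag{12}$$
Let $\sigma$ have bottom $w$. A lower half has only one parent, so (3), applied to the successive lower halves of $\sigma$, gives
$$Z^L(\sigma)-Z^R(\sigma)=e(w)-\sum_\tau\big(x^L(\tau)-x^R(\tau)\big).$$
Here $\tau$ runs over the links with bottom $w$ whose rank is smaller than that of $\sigma$. Every node is the bottom of at most $\ell$ links of positive rank. Together with (4) and (12) this yields
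$$\sum_{t,\sigma}\|\Delta d(\sigma)\|\leqslant4\ell c^*(A)+\ell\operatorname{Var}(x)+\frac{\ell}{h^2}\cdot2h\operatorname{Var}(x)=O(\ell^6)\,c^*(A).$$

A link becomes or ceases to be $T$-heavy with probability at most $4|\Delta Z^T|/Q$. The corrections are at most $2$, so (9) implies
$$\mathbb E\,|\Delta\rho^T|=O\big(\|\Delta d\|+(|\Delta Z^L|+|\Delta Z^R|)/Q\big).$$
Each correction occurs in at most three of the equations (10). Hence we can fix $\xi$ such that $\operatorname{Var}(y)=O(\ell^6)\,c^*(A)$.

**Step 2: small common parts.** For every link $\sigma=(u,w)$ of positive rank put $\nu=\min\{o(\sigma),\eta_2\}$. Subtract $\nu$ from both wall weights, add $\nu$ to the weight of $u$, and add $-\nu$ to the weight of $w$. Weights on leaves are discarded. By (2) the represented function is unchanged, and the variation grows by at most a constant factor.

The smaller wall weight is now $o'=\max\{o-\eta_2,0\}$, so all walls have nonnegative weights. By (iii), a link that is not exceptional has $o'=0$ or $o'\geqslant5$.

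A node is the bottom of at most $\ell$ links of positive rank and the top of at most $\ell$ blocks of positive rank. By (ii), its weight is at least $-2\ell\eta_2=-\delta$.

**Step 3: large common parts.** Draw a new $\xi$, and let $\langle\cdot\rangle$ refer to it. In a block of positive rank with top $u$, let $\mathcal H$ be the set of links with $o'\geqslant4+\xi$. If there is only one such link, put $\mathcal H=\emptyset$ instead.

For $\sigma=(u,w)\in\mathcal H$, put $\nu_w=\langle o'(\sigma)\rangle$ and subtract $2+\nu_w$ from both wall weights. The smaller one becomes a nonnegative integer. For nonempty $\mathcal H$, the function that we have removed is
$$\sum_w(2+\nu_w)(1_u-1_w)=\sum_w\big(\nu_w1_u+(2-\nu_w)1_w\big)+(2|\mathcal H|-4)1_u+4\Big(1_u-\sum_w1_w\Big),$$
where $w$ runs over the bottoms of the links in $\mathcal H$.

We return the first sum on the right to the weighting, as nonnegative weights on nodes. The other two terms go to the corresponding row of $A''$. They are represented by $2|\mathcal H|-4$ copies of $u$ and four copies of every component of $u\setminus\bigcup w$.

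Between consecutive rows, the expected number of links that enter or leave $\mathcal H$ is at most $2\sum_\sigma|\Delta o'(\sigma)|$. The change in the integral representation is bounded by a constant times the number of these links. Together with (9), this shows that for some $\xi$ both the final weightings and the integral representation of $A''$ have variation $O(\ell^6)\,c^*(A)$. Lemma 1 now gives the bound for $c(A'')$.

The final weightings represent the integer matrix $A'=A-A''$ and satisfy condition 2 of Definition 1. In each block of positive rank, both wall weights are integral except possibly at the exceptional links, at halves of exceptional links, and at one link omitted from $\mathcal H$. This leaves at most $2(4\ell^2+1)\leqslant10\ell^2$ fractional walls. So the weightings are $10\ell^2$-sparse, and in particular $A'$ is nonnegative. $\square$

### 4.3 Proof of the main theorem

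**Theorem 2.** *There is an absolute constant $C$ such that every nonnegative integer $m\times n$ matrix $A$ satisfies*
$$c(A)\leqslant C\,\big(\log_2\log_2(N+16)\big)^{14}\,c^*(A),\qquad\text{where }N=\min\{m,n,c^*(A)\}.$$

*Proof.* By Lemmas 4 and 6,
$$c(A)\leqslant c(A')+c(A'')=O\big((10\ell^2)^2\cdot\ell^4\cdot\ell^6\big)\,c^*(A)=O(\ell^{14})\,c^*(A).$$
The least admissible $\ell$ is $O(\log\log(n+16))$. By transposition we may replace $n$ by $m$.

Finally, merging equal adjacent columns changes neither $c$ nor $c^*$. If two adjacent columns differ, then in any fractional solution the rectangles with a side between them have total weight at least $1$. So at most $2c^*(A)+1$ columns remain after merging. $\square$

**Corollary 1.** *For nonnegative integer matrices with entries given in binary, a decomposition satisfying the bound of Theorem 2 can be computed in deterministic polynomial time, as a list of rectangles with multiplicities.*

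*Proof.* **RSP-Relax** is a linear program with $O(m^2n^2)$ variables. The padded matrix has $O(n^2)$ columns, so the number of items is polynomial. The rounding uses four random numbers in succession: $\gamma$, two values of $\xi$, and $\theta$. The output of each stage is a piecewise constant function of its random number, with polynomially many rational breakpoints of polynomial size. At each stage we try one value from every piece and keep the output of least variation. $\square$
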